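\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*), ref=(\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{state}[thm]{Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\title{A $k$-symplectic Maximum Principle for compatible systems\\ of Darboux type with an arbitrary smooth cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbero-Li\~n\'an and Mu\~noz-Lecanda gave a $k$-symplectic Maximum Principle for locally constant controls and costs that are first integrals of the dynamics. They asked how to extend a control system by a general cost. We prove a Maximum Principle for every smooth cost, bounded measurable controls and any $k$, for compatible overdetermined systems of Darboux type. Besides compatibility we assume an invariance condition and a growth condition; the latter is void for $k\le2$ and for $k$-vector fields. One nonzero multiplier serves all $k$ Hamiltonians, and each Hamiltonian is maximized after integration over a hyperplane. The result covers commuting $k$-vector fields with separated controls and a class of non-commuting control-affine ones. We also show that an extension by the cost always exists with unknowns of Darboux type, but in general not as a finite-dimensional $k$-vector field. Examples show that a non-trivial principle needs some compatibility hypothesis and that the integration cannot be omitted.
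\end{abstract}

\section{Introduction}

Chebyshev described a piece of cloth lying on a surface by a map $q(t^1,t^2)$ whose coordinate lines, the threads, have unit speed; see~\cite{Ghys}. If $u_1,u_2$ are the angles of the threads in an orthonormal frame $(e_1,e_2)$, then
\begin{equation}\label{eq:net}
\frac{\partial q}{\partial t^A}=\cos u_A\;e_1(q)+\sin u_A\;e_2(q),\qquad A=1,2.
\end{equation}
To minimize the shear energy of the cloth is an optimal control problem. Its controls are not free, because the mixed derivatives of $q$ must agree. In a regular net, a change of one angle propagates along a whole thread.

Equation~\eqref{eq:net} defines the integral sections of a $k$-vector field $\mathbf X=(X_1,\dots,X_k)$ depending on controls:
\begin{equation}\label{eq:kvf}
\frac{\partial\sigma}{\partial t^A}=X_A(\sigma,u),\qquad u\in U,\quad A=1,\dots,k.
\end{equation}
Barbero-Li\~n\'an and Mu\~noz-Lecanda~\cite{BM} consider the problem, called $k$-OCP, of minimizing $\int F(\sigma,u)\,\dd^k\bt$ among the solutions of~\eqref{eq:kvf} that join two given points. Their main theorem~\cite[Section 2.1]{BM} provides $k$ momenta and $k$ Hamiltonians $H_A$, each one maximized and constant. It has three restrictions. The cost must satisfy ${\rm L}_{X_A}F=0$ for all $A$ (their Assumption~1). The controls must be locally constant (their Assumption~2). Finally, the section must solve an extended problem, in which the integral of $F$ along every coordinate line is minimized. They leave open how to extend the system in a compatible way for a general cost.

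Here we remove the three restrictions for compatible systems. We work with \emph{Darboux systems}, in which each unknown is free in some variables and is transported in the others. Under the compatibility, invariance and growth assumptions D1--D3 below, Theorem~\ref{thm:main} gives a Maximum Principle for the multiple integral itself, with any smooth cost and bounded measurable controls. The momenta solve the Hamilton--De Donder--Weyl equations for one nonzero multiplier $(p_0,\eta)$. The integral of $H_A$ over the hyperplane $t^A=r$ is maximal, and its value does not depend on $r$. No convexity, interior point or constraint qualification is needed.

For~\eqref{eq:kvf} the theorem applies in two situations. In both, $u=(u_1,\dots,u_k)$ and $X_A$ depends on the control only through $u_A$.
\begin{itemize}
\item The vector fields commute and the optimal $u_A$ depends only on $t^A$. Then we obtain the Hamilton equations of~\cite{BM} for any smooth cost. Under Assumptions 1 and 2, the maximum of $H_A$ in $u_A$ becomes pointwise.
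\item The system is control-affine, with independent control directions, invariant closed control sets and a bracket condition that local solvability forces. Then every Lipschitz optimal section is covered, and the vector fields need not commute.
\end{itemize}
We do not claim a principle for every system~\eqref{eq:kvf}. Indeed, once the momenta that enter $H_A$ are required to be nonzero, the conclusion of~\cite{BM} can fail without compatibility, even under Assumptions 1 and 2.

Let us place these results among earlier ones. Needle variations and the separation of their cone go back to Pontryagin and his collaborators~\cite{P62}; see~\cite{BM09} for a geometric account. Problems of the form~\eqref{eq:kvf} were studied by Cesari~\cite{Cesari} and Kl\"otzler~\cite{Kl}. Wagner~\cite{W09,Wpoly} treats gradients constrained to a set with nonempty interior, with convex or polyconvex data. Zelikin~\cite{Zel} proves a maximum condition along rank-one matrices for unconstrained gradients. Udri\c{s}te obtains multitime principles by smooth variations of interior controls~\cite{U09}, and by needle variations for curvilinear costs~\cite{U11}. Commuting control systems appear in the Hamilton--Jacobi theory of Motta and Rampazzo~\cite{MR}. In our setting the velocity sets may have empty interior, and there may be no compactly supported variations at all.

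The closest results concern hyperbolic equations in two variables. After the pointwise principles for Goursat--Darboux systems~\cite{PS,Sur}, Srochko~\cite{Sro} obtained stronger conditions of variational type along characteristics. Arguchintsev and Poplevko~\cite{AP} proved such a condition for boundary controls, where the pointwise principle fails. The idea of transporting a needle along a thin strip and maximizing an integral comes from that line of work. To our knowledge, a principle for overdetermined Darboux systems in any number of variables, and its consequences for~\eqref{eq:kvf}, are new. The main task is to keep all the equations satisfied when strips in different directions cross. For this we adapt to measurable data the integrability theorem of Darboux~\cite{Darboux}, proved for any number of variables by Benfield, Jenssen and Kogan~\cite{BJK}.

The paper is arranged in this way. Section~\ref{sec:setting} states the problem, answers the question on the extension and proves the Maximum Principle. Section~\ref{sec:kvf} applies it to $k$-vector fields. Section~\ref{sec:limits} contains the two counterexamples, and Section~\ref{sec:example} returns to~\eqref{eq:net}.

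Manifolds, vector fields and costs are smooth. Relations between measurable functions hold almost everywhere, and $|\cdot|$ is the maximum norm. After rescaling, the domain is $\I=[0,1]^k$, with corners $\mathbf 0$ and $\one$. References to~\cite{BM} are to its arXiv version.

\section{$k$-symplectic formalism for control problems of Darboux type}\label{sec:setting}

Let $K=\{1,\dots,k\}$. For $S\subseteq K$ and $B\notin S$ we write $t_S=(t^A)_{A\in S}$ and $SB=S\cup\{B\}$. Let $W_S$ be the space of $g\in L^\infty(\I)$ such that $\partial_Bg\in L^\infty(\I)$ for all $B\notin S$. Such a function is Lipschitz in the variables outside $S$, uniformly for almost every $t_S$. So it has a trace on every \emph{slice} $\Sigma_B(r)=\{t^B=r\}$ with $B\notin S$. Its \emph{datum} is the function of $t_S$ obtained by setting all the other variables to zero. A function of some of the variables is also regarded as a function on $\I$.

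The unknown is a family $z=(z_S)_{S\subseteq K}$ with $z_S\in\R^{n_S}$, where $n_S=0$ is allowed. The state $q=z_\emptyset$ lies in a manifold $Q$, which we embed as a closed submanifold of $\R^{n_\emptyset}$. Let $W$ be the space of families with $z_S\in W_S$ for all $S$, and let $W^0$ be the subspace with zero data. A \emph{Darboux system} is a system
\begin{equation}\label{eq:D}
\partial_Bz_S=f_{S,B}(z),\qquad S\subseteq K,\quad B\notin S,
\end{equation}
where $f_{S,B}$ is smooth on the ambient space and depends only on the $z_T$ with $T\subseteq SB$, and $f_{\emptyset,B}$ is tangent to $Q$. The controls are the data of the $z_S$ with $S\neq\emptyset$.

For $k=1$ this is an ordinary control system. For $k$-vector fields we shall take $z_{\{A\}}=u_A$, $f_{\emptyset,A}=X_A$ and $n_S=0$ for $\#S\ge2$. The Goursat--Darboux equation $\partial_1\partial_2q=g(q,\partial_1q,\partial_2q,u)$ corresponds to $z_{\{A\}}=\partial_Aq$ and $z_{\{1,2\}}=u$.

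We fix sets $U_S\subseteq Z_S\subseteq\R^{n_S}$, with $U_\emptyset=\{q_0\}$ and $Z_\emptyset=Q$. The total derivatives are the vector fields $D_C=\sum_{T\not\ni C}f_{T,C}\,\partial/\partial z_T$.

\medskip
\textbf{Assumption D1 (compatibility).} On $Z=\prod_SZ_S$ we have $D_Cf_{S,B}=D_Bf_{S,C}$ for all $S$ and all distinct $B,C\notin S$.

\textbf{Assumption D2 (invariance).} Let $S\ne\emptyset$ and $B\notin S$. A solution of $\dot z_S=f_{S,B}(z)$ that starts in $Z_S$ stays in $Z_S$, whenever the other components are bounded measurable functions of time with $q\in Q$.

\textbf{Assumption D3 (growth).} For every $R$ there is $c>0$ with the following property. If $q\in Q$, and $|z_T|\le R$ for $\#T\le1$ and for $T=K$, then $|f_{S,B}(z)|\le c(1+|z|)$ whenever $\#S\ge2$.

\medskip
Assumption D1 expresses the equality of mixed derivatives. Assumption D2 holds for a given $S$ if $Z_S=\R^{n_S}$ or if all the $f_{S,B}$ vanish. Assumption D3 is void if $k\le2$, and also if $n_S=0$ for $\#S\ge2$. The subsets $U_S\subseteq Z_S$, $S\neq\emptyset$, are arbitrary.

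\begin{state}[\textbf{Optimal control problem of Darboux type}]\label{st:P}
Let $F(z)$ be a smooth function and $N$ an embedded submanifold of $Q$, for instance a point. Call $z\in W$ \emph{admissible} if
\begin{enumerate}
\item it solves~\eqref{eq:D} and the datum of each $z_S$ takes values in $U_S$;
\item $q(\one)\in N$.
\end{enumerate}
Find an admissible $z^*$ that minimizes $\cF[z]=\int_\I F(z)$ among the admissible $z$ whose state $q$ lies in some uniform neighbourhood of $q^*$.
\end{state}

We first settle the question of the extension. In~\cite{BM} one adds coordinates with $\partial_Aq^{0_B}=F\delta^B_A$. For $k\ge2$ this forces $F$ to be constant along the section. The next result shows that no other finite-dimensional $k$-vector field works in general, whereas unknowns of Darboux type always do. Part (ii) is the first-order form of the hyperbolic primitive used in~\cite{U10}.

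\begin{prop}\label{prop:ext}
\begin{enumerate}
\item Let $k=2$, $Q=\R^2$, $U=[0,1]^2$, $X_A=u_A\,\partial/\partial q^A$ and $F=e^{u_1u_2}$. There are no finite-dimensional manifold $\widehat Q$, $2$-vector field on $\widehat Q$ with controls in $U$, point $\widehat q_0$ and function $g\colon\widehat Q\to\R$ such that every pair of step functions $(u_1(t^1),u_2(t^2))$ has a Lipschitz integral section $\widehat\sigma$ with $\widehat\sigma(\mathbf 0)=\widehat q_0$ and $g(\widehat\sigma(\one))=\int_\I F$.
\item To any system~\eqref{eq:kvf} or~\eqref{eq:D}, with any cost $F$, add unknowns $y_S\in W_S$, $S\ne K$, with zero data and equations
\[
\partial_By_S=y_{SB},\qquad\text{where $y_K$ stands for $F$.}
\]
Every bounded solution has exactly one lift, and $y_\emptyset(\one)=\int_\I F$. If the system satisfies D1, so does the extended one.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Fix $m$, numbers $0<a_1<\dots<a_m<1$ and $b\in[0,1]$. Let $u_1$ take the values $a_i$ on $m$ consecutive equal subintervals of $[0,\frac12]$ and vanish on $(\frac12,1]$. Let $u_2$ vanish on $[0,\frac12]$ and equal $b$ on $(\frac12,1]$. By continuity, the equations hold up to the boundary of each rectangle where the control is constant. Integrating along $t^2=0$ shows that $\widehat\sigma(1,0)$ is a continuous function $e(a)$ of $a$ alone. Integrating along $t^1=1$ shows that $\widehat\sigma(\one)$ depends only on $e(a)$ and $b$. The cost is $\frac34+\frac1{4m}\sum_ie^{a_ib}$, and this function of $b$ determines $a$. Hence $e$ is injective. Invariance of domain gives $\dim\widehat Q\ge m$ for every $m$, which is impossible.

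(ii) By downward induction on $S$, the only lift is the iterated integral of $F$ from $0$ to $t^B$ in all the variables with $B\notin S$. The expression $D_Cy_{SB}=y_{S\cup\{B,C\}}$ is symmetric in $B$ and $C$.
\end{proof}

Thus minimizing $y_\emptyset(\one)$ is equivalent to the original problem. We shall only need this final value, which is $\cF[z]$.

We attach a constant $p_0$ to the cost and a covector $p^B_S$ to each equation in~\eqref{eq:D}. The $k$ Hamiltonians and the total Hamiltonian are
\[
H_A=p_0F+\sum_{S\not\ni A}\langle p^A_S,f_{S,A}\rangle,\qquad
\mathbf H=p_0F+\sum_S\sum_{B\notin S}\langle p^B_S,f_{S,B}\rangle .
\]
The restrictions of $p^1_\emptyset,\dots,p^k_\emptyset$ to $TQ$ form an element of $(T^1_k)^*Q=T^*Q\oplus\dots\oplus T^*Q$. The Hamilton--De Donder--Weyl equations for $\mathbf H$ and the forms $\omega_A=\sum_{S\not\ni A}\dd z_S\wedge\dd p^A_S$ consist of~\eqref{eq:D} and of $\sum_{B\notin S}\partial_Bp^B_S=-\partial\mathbf H/\partial z_S$ for $S\ne K$. We use the latter in a weak form that includes the boundary conditions. Given a solution $z^*$ and $\eta\in(\R^{n_\emptyset})^*$, a \emph{momentum for $(p_0,\eta)$} is a family $p=(p^B_S)$ of integrable functions such that, for all $\zeta\in W^0$,
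\begin{equation}\label{eq:adj}
\sum_S\sum_{B\notin S}\int_\I\big\langle p^B_S,\ \partial_B\zeta_S-\dd f_{S,B}(z^*)\zeta\big\rangle
=p_0\int_\I\dd F(z^*)\zeta+\langle\eta,\zeta_\emptyset(\one)\rangle .
\end{equation}

The role of the control values is played by slices. An \emph{admissible slice} at $t^A=r$ is a family $w\in W$, independent of $t^A$, such that:
\begin{itemize}
\item if $A\notin S$, then $w_S$ is the trace of $z^*_S$ on $\Sigma_A(r)$;
\item if $A\in S$, then the datum of $w_S$ takes values in $U_S$, and $\partial_Bw_S=f_{S,B}(w)$ for all $B\notin S$.
\end{itemize}
We denote the set of admissible slices by $\cS_A(r)$. By Fubini's theorem it contains the restriction of $z^*$ to $\Sigma_A(r)$ for almost every $r$. Put
\[
\cH_A(r,w)=\int_{\Sigma_A(r)}H_A(w,p),\qquad \cH^*_A(r)=\int_{\Sigma_A(r)}H_A(z^*,p).
\]

\subsection{Existence of solutions and momenta}

Let $J_Bg=\int_0^{t^B}g\,\dd t^B$. For $0\le B\le k$, let $P_{S,B}$ be the trace that sets $t^C=0$ for all $C\notin S$ with $C>B$. If $g$ and its derivatives in these variables are bounded, a telescoping sum gives
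\begin{equation}\label{eq:tel}
g=P_{S,B}\,g+\sum_{C\notin S,\ C>B}J_C\,\partial_CP_{S,C}\,g .
\end{equation}
Taking $B=0$, we see that a solution of~\eqref{eq:D} with data $a_S$ satisfies
\begin{equation}\label{eq:St}
z_S=a_S+\sum_{B\notin S}J_BP_{S,B}f_{S,B}(z).
\end{equation}

We use the norms $\|g\|_\kappa=\operatorname{ess\,sup}e^{-\kappa(t^1+\dots+t^k)}|g|$, for which $\|J_Bg\|_\kappa\le\|g\|_\kappa/\kappa$. A trace at zero is the uniform limit of averages over thin layers, and averaging commutes with derivatives in the other variables. Hence such a trace does not increase $\|g\|_\kappa$, $\|\partial_Bg\|_\kappa$ or $\|\partial_Bg-\partial_Cg'\|_\kappa$, provided $t^B$ and $t^C$ are not among the variables set to zero.

To \emph{truncate at $R$} means to multiply $f_{S,B}$ by $\prod_{T\subseteq SB}\psi_T(z_T)$, where $0\le\psi_T\le1$ is smooth, has compact support and equals $1$ for $|z_T|\le R+1$. The truncated maps form a Darboux system with a bound $M$ and a Lipschitz constant $L>0$. They need not satisfy D1.

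\begin{prop}\label{prop:exist}
\begin{enumerate}
\item For a truncated system and bounded measurable data, \eqref{eq:St} has exactly one solution in $W$. If $a_\emptyset\in Q$, then $q$ takes values in $Q$.
\item Let $z\in W$ solve~\eqref{eq:St}. Suppose that for each $S$ either $|z_S|\le R$, or else $|a_S|\le R$ and $|f_{S,B}(z)|\le c(1+|z|)$ on $\I$ for all $B\notin S$. Then $|z|\le(2R+1)e^{2k^2c}$.
\item Under D1 and D2, every solution $z\in W$ of~\eqref{eq:St} with data in the sets $Z_S$ takes values in $Z$ and solves~\eqref{eq:D}.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take $\kappa=4kL$. The right-hand side of~\eqref{eq:St} defines a map $\Phi\colon W\to W$ with Lipschitz constant $1/4$ for $\|\cdot\|_\kappa$. Let $\ell(z)$ be the maximum of $\|\partial_Cz_S\|_\kappa$ over all $S$ and $C\notin S$. The derivative $\partial_C(J_BP_{S,B}g)$ equals $0$ for $C>B$, $P_{S,B}g$ for $C=B$, and $J_B\partial_CP_{S,B}g$ for $C<B$. Therefore $\ell(\Phi z)\le M+\ell(z)/4$. The set $\{\ell\le2M\}$ is complete and invariant, so it contains a fixed point. This is the only fixed point in $W$.

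Consider the polygonal path from $(t_S,0)$ to $\bt$ that increases the variables outside $S$ one after another. On each leg, \eqref{eq:St} says that $z_S$ solves the ordinary equation $\dot z_S=f_{S,B}(z)$. For $S=\emptyset$, tangency gives $q\in Q$.

(ii) For $\kappa=2kc$ we get $\|z\|_\kappa\le R+\frac12(1+\|z\|_\kappa)$.

(iii) The same paths and D2 show that $z$ takes values in $Z$. Let $e_{S,B}=\partial_Bz_S-f_{S,B}(z)$, which is bounded. Differentiate~\eqref{eq:St} with respect to $t^B$ and subtract~\eqref{eq:tel} for $g=f_{S,B}(z)$. This gives
\[
e_{S,B}=\sum_{C\notin S,\ C>B}J_C\big(\partial_BP_{S,C}f_{S,C}(z)-\partial_CP_{S,C}f_{S,B}(z)\big).
\]
By the chain rule and D1,
\[
\partial_B[f_{S,C}(z)]-\partial_C[f_{S,B}(z)]
=\sum_{T\subseteq SC}\frac{\partial f_{S,C}}{\partial z_T}\,e_{T,B}-\sum_{T\subseteq SB}\frac{\partial f_{S,B}}{\partial z_T}\,e_{T,C}.
\]
Thus $\|e\|_\kappa\le2kL\kappa^{-1}\|e\|_\kappa$, where $L$ is a Lipschitz constant of $f$ near the range of $z$. For large $\kappa$ this forces $e=0$.
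\end{proof}

The next estimate compares solutions whose data differ on thin strips. We write $\chi_\Lambda$ for the indicator function of a set $\Lambda$.

\begin{prop}\label{prop:comp}
Fix a truncated system. Let $E^1,\dots,E^k\subseteq[0,1]$ have measure at most $\eps$, let $y,y'\in W$, and let $\Lambda_S\subseteq\I$ be measurable. Suppose that for each $S$ one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $|y_S-y'_S|\le c_1\eps$ on $\Lambda_S$;
\item $\chi_{\Lambda_S}$ depends only on $t_S$; both $y$ and $y'$ satisfy the equation of index $S$ in~\eqref{eq:St}, with data that agree on $\Lambda_S$; and $\Lambda_S\cap\{t^B\notin E^B\}\subseteq\Lambda_T$ for all $B\notin S$ and $T\subseteq SB$.
\end{enumerate}
Then $|y_S-y'_S|\le c_2\eps$ on $\Lambda_S$ for all $S$, where $c_2$ depends only on $c_1,k,L,M$.
\end{prop}

\begin{proof}
Let $\kappa=2kL$ and $\delta=\max_S\|\chi_{\Lambda_S}(y_S-y'_S)\|_\kappa$. In case (b), split each integral $J_B$ into its parts outside and inside $E^B$. They contribute at most $L\delta/\kappa$ and $2M\eps$, respectively. Hence $\delta\le c_1\eps+\delta/2+2kM\eps$.
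\end{proof}

\begin{prop}\label{prop:mom}
Along any solution $z^*\in W$ of~\eqref{eq:D} there is a momentum for each $(p_0,\eta)$, and it can be chosen linear in $(p_0,\eta)$. Equation~\eqref{eq:adj} also has an integrable solution when $p_0\,\dd F(z^*)$ is replaced by any integrable covector field.
\end{prop}

\begin{proof}
Let $\mathcal Y$ be the space of bounded families $y=(y_{S,B})_{B\notin S}$ with the norm $\|\cdot\|_\kappa$. It is the dual of a weighted $L^1$ space. Define
\[
(\mathcal Ry)_S(\bt)=\sum_{B\notin S}t^B\int_0^1y_{S,B}(t_S,s\,t_{K\setminus S})\,\dd s .
\]
Integrating the weight along the ray gives $\|\mathcal Ry\|_\kappa\le\|y\|_\kappa/\kappa$. For each $s>0$ the substitution is nonsingular. So, by Fubini's theorem, $\mathcal R$ is the transpose of a bounded operator between $L^1$ spaces. For $\zeta\in W^0$ we have $\zeta=\mathcal R\,\partial\zeta$, where $\partial\zeta=(\partial_B\zeta_S)_{B\notin S}$.

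For large $\kappa$, the operator $\dd f(z^*)\mathcal R$ on $\mathcal Y$ is therefore the transpose of an operator $\mathcal T$ of norm less than one. The left-hand side of~\eqref{eq:adj} equals $\int_\I\langle p-\mathcal Tp,\partial\zeta\rangle$. On the other hand,
\[
\zeta_\emptyset(\one)=\int_\I\zeta_\emptyset+\int_0^1\!\!\int_\I\sum_B(1-t^B)\,(\partial_B\zeta_\emptyset)\big(\one-s(\one-\bt)\big)\,\dd^k\bt\,\dd s .
\]
The substitution is again nonsingular for $s>0$. Hence the right-hand side of~\eqref{eq:adj} equals $\int_\I\langle b,\partial\zeta\rangle$, for an integrable $b$ that is linear in $\eta$ and in the source term. Take $p=(\mathrm{Id}-\mathcal T)^{-1}b$.
\end{proof}

\subsection{Perturbation vectors and the Maximum Principle}

In this subsection D1--D3 hold and $z^*$ is admissible. \emph{Perturbation data} are triples $\pi=\{A,r,w\}$ with $r\in(0,1)$ and $w\in\cS_A(r)$. Take finitely many of them, $\pi_j=\{A_j,r_j,w^j\}$ for $j=1,\dots,m$, in any directions. For $\lambda\in[0,\infty)^m$ put $\eps=\lambda_1+\dots+\lambda_m$ and
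\[
I_j=\Big(r_j-\sum_{i\le j}\lambda_i,\ r_j-\sum_{i<j}\lambda_i\Big].
\]
For small $\eps$ these are disjoint intervals in $[0,1]$, and $I_j\subseteq[r_j-\eps,r_j]$ has length $\lambda_j$. Let
\[
\Omega_j=\{t^{A_j}\in I_j\},\qquad E^B=\bigcup_{A_j=B}I_j,\qquad G_S=\{\bt: t^B\notin E^B\text{ for all }B\in S\}.
\]
The perturbed datum $a^\lambda_S$ equals the datum of $z^*_S$ on $G_S$. Elsewhere it equals the datum of $w^j_S$, where $j$ is the least index with $A_j\in S$ and $t^{A_j}\in I_j$. It depends only on $t_S$ and takes values in $U_S$.

\begin{prop}\label{prop:pert}
For small $\eps$, system~\eqref{eq:D} has a solution $z^\lambda\in W$ with data $a^\lambda$, bounded uniformly in $\lambda$. It satisfies the uniform estimates
\begin{align}
z^\lambda_S-z^*_S&=O(\eps)\quad\text{on }G_S,\label{eq:out}\\
z^\lambda_S-w^j_S&=O(\eps)\quad\text{on }\Omega_j\cap G_{S\setminus\{A_j\}}.\label{eq:in}
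\end{align}
The map $\Gamma(\lambda)=(\cF[z^\lambda],q^\lambda(\one))$ is continuous.
\end{prop}

\begin{proof}
Choose $R$ with $|z^*|,|w^j|\le R-1$, take $c$ from D3, and truncate at $R'=(2R+1)e^{2k^2c}$. Let $z^\lambda$ solve the truncated equations~\eqref{eq:St} with data $a^\lambda$. The truncation does not affect the equations satisfied by $z^*$ and $w^j$.

Estimate~\eqref{eq:out} is Proposition~\ref{prop:comp} with $\Lambda_S=G_S$. For~\eqref{eq:in} take $\Lambda_S=\Omega_j\cap G_{S\setminus\{A_j\}}$. If $A_j\notin S$, case (a) holds by~\eqref{eq:out}, because $z^*_S$ is Lipschitz in $t^{A_j}$. If $A_j\in S$, case (b) holds.

For $\#S\le1$, the sets in~\eqref{eq:out} and~\eqref{eq:in} cover $\I$. So $|z^\lambda_S|\le R$ for small $\eps$. Also $|z^\lambda_K|=|a^\lambda_K|\le R$. Now D3 and Proposition~\ref{prop:exist}(ii) give $|z^\lambda|\le R'$, including where the strips cross. The truncation is therefore inactive, and $z^\lambda$ solves~\eqref{eq:D} by Proposition~\ref{prop:exist}(iii).

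Finally, compare two parameters $\lambda$ and $\lambda'$. Define $E^B$ and $G_S$ from the symmetric differences of the corresponding intervals, and apply Proposition~\ref{prop:comp} with $\Lambda_S=G_S$. We obtain $q^\lambda-q^{\lambda'}=O(|\lambda-\lambda'|)$ everywhere, and $z^\lambda-z^{\lambda'}=O(|\lambda-\lambda'|)$ outside a set of measure $O(|\lambda-\lambda'|)$. Hence $\Gamma$ is continuous.
\end{proof}

Given a momentum $p$ and a direction $A$, write $p(r)$ for the restriction of $p$ to $\Sigma_A(r)$. We call $r$ a \emph{Lebesgue time} if it is a Lebesgue point both of $\cH^*_A$ and of the $L^1$-valued map $r\mapsto p(r)$. Almost every $r$ is a Lebesgue time.

\begin{prop}\label{prop:vec}
Let $p$ be any momentum for $(p_0,\eta)$, and let each $r_j$ be a Lebesgue time in the direction $A_j$. Then
\begin{equation}\label{eq:exp}
\big\langle(p_0,\eta),\Gamma(\lambda)-\Gamma(0)\big\rangle=\sum_j\lambda_j\big(\cH_{A_j}(r_j,w^j)-\cH^*_{A_j}(r_j)\big)+o(\eps).
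\end{equation}
\end{prop}

\begin{proof}
Let $\zeta_S=\chi_{G_S}(z^\lambda_S-z^*_S)$. Since $\chi_{G_S}$ depends only on $t_S$, we have $\zeta\in W^0$ and
\[
\partial_B\zeta_S=\chi_{G_S}\big(f_{S,B}(z^\lambda)-f_{S,B}(z^*)\big).
\]
Moreover $\zeta_\emptyset=q^\lambda-q^*$, and $\zeta=O(\eps)$ on all of $\I$ by~\eqref{eq:out}. By~\eqref{eq:adj}, the left-hand side of~\eqref{eq:exp} equals
\begin{equation}\label{eq:incr}
p_0\int_\I\big(F(z^\lambda)-F(z^*)-\dd F(z^*)\zeta\big)+\sum_S\sum_{B\notin S}\int_\I\langle p^B_S,\Delta_{S,B}\rangle,
\end{equation}
where $\Delta_{S,B}=\partial_B\zeta_S-\dd f_{S,B}(z^*)\zeta$. On $G_{SB}$ we have $\zeta_T=z^\lambda_T-z^*_T$ for all $T\subseteq SB$. Taylor's formula and~\eqref{eq:in} then give
\[
\Delta_{S,B}=\begin{cases}
O(\eps^2)&\text{on }G_{SB},\\
f_{S,B}(w^j)-f_{S,B}(z^*)+O(\eps)&\text{on }\Omega_j\cap G_S,\text{ for }A_j=B,\\
O(\eps)&\text{outside }G_S.
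\end{cases}
\]
These sets form a partition of $\I$. The terms $O(\eps)$ occur on a set of measure $O(\eps)$, so they contribute $o(\eps)$ to~\eqref{eq:incr}. For $A_j=B$ we may also replace $\Omega_j\cap G_S$ by $\Omega_j$, because
\[
\int_{\Omega_j\setminus G_S}|p|\le\int_{r_j-\eps}^{r_j}\|p(r)-p(r_j)\|_{L^1}\,\dd r+\eps\int_{\Sigma_B(r_j)\setminus G_S}|p(r_j)|=o(\eps).
\]
The first integrand in~\eqref{eq:incr} is $O(\eps^2)$ on $G_K$, and it equals $F(w^j)-F(z^*)+O(\eps)$ on $\Omega_j\cap G_{K\setminus\{A_j\}}$. The remaining points lie in two strips of different directions. They form a set of measure $O(\eps^2)$, on which the integrand is bounded. Altogether, \eqref{eq:incr} equals
\[
\sum_j\int_{I_j}\Big(\int_{\Sigma_{A_j}(r)}H_{A_j}(w^j,p)-\cH^*_{A_j}(r)\Big)\dd r+o(\eps).
\]
Since $w^j$ is bounded, $I_j\subseteq[r_j-\eps,r_j]$ and $r_j$ is a Lebesgue time, \eqref{eq:exp} follows.
\end{proof}

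\begin{thm}[$k$-symplectic Maximum Principle for Darboux systems]\label{thm:main}
Assume D1--D3, let $F$ be any smooth cost, and let $z^*$ solve the problem in Statement~\ref{st:P}. Then there exist $p_0\le0$, a covector $\eta$ at $q^*(\one)$ and constants $h_1,\dots,h_k$ such that:
\begin{enumerate}
\item $p_0$ and the restriction of $\eta$ to $T_{q^*(\one)}Q$ are not both zero, and $\eta$ annihilates $T_{q^*(\one)}N$;
\item the Hamilton--De Donder--Weyl equation~\eqref{eq:adj} has an integrable solution $p$;
\item for every such $p$, every $A$ and almost every $r$,
\[
\int_{\Sigma_A(r)}H_A(z^*,p)=\max_{w\in\cS_A(r)}\int_{\Sigma_A(r)}H_A(w,p);
\]
\item this maximum equals $h_A$ for almost every $r$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Separation.} Choose momenta linear in $(p_0,\eta)$ by Proposition~\ref{prop:mom}. Almost every $r$ is a Lebesgue time for all of them, since it is enough to check a basis. For $\pi=\{A,r,w\}$ with such an $r$, define the \emph{perturbation vector} $v[\pi]\in\R\times\R^{n_\emptyset}$ by
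\[
\langle(p_0,\eta),v[\pi]\rangle=\cH_A(r,w)-\cH^*_A(r)\qquad\text{for all }(p_0,\eta).
\]
By Proposition~\ref{prop:vec}, $\Gamma(\lambda)=\Gamma(0)+\sum_j\lambda_jv[\pi_j]+o(\eps)$.

Near $q^*(\one)$ write $N=Q\cap\rho^{-1}(0)$, where $\rho$ is a smooth map of the ambient space to $\R^d$ whose restriction to $Q$ is a submersion. Let $\mathcal K\subseteq\R^{1+d}$ be the convex cone generated by the vectors $(\mathrm{Id}\times\dd\rho)\,v[\pi]$, with all the directions $A$ taken together.

Suppose that $(-1,0)$ is interior to $\mathcal K$. Then there is an invertible matrix $\mathcal E$ with columns in $\mathcal K$ such that $\mathcal Ex_0=(-1,0)$ for some $x_0$ with positive entries. Write the columns as nonnegative combinations of finitely many generators. This defines a linear map $x\mapsto\lambda(x)$ with nonnegative coefficients. For small $x\in[0,\infty)^{1+d}$, the map
\[
\Theta(x)=\big(\cF[z^{\lambda(x)}]-\cF[z^*],\ \rho(q^{\lambda(x)}(\one))\big)
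\]
is continuous, and $\Theta(x)=\mathcal Ex+o(|x|)$. Fix $\delta>0$ smaller than all the entries of $x_0$. For small $s>0$, the map $x\mapsto sx_0+x-\mathcal E^{-1}\Theta(x)$ sends the closed ball of centre $sx_0$ and radius $\delta s$ into itself. Brouwer's theorem gives $x$ with $\Theta(x)=(-s,0)$. Then $z^{\lambda(x)}$ is admissible and has smaller cost than $z^*$. Its state is uniformly within $O(s)$ of $q^*$ by~\eqref{eq:out}. This contradicts optimality.

Hence there is $(p_0,\mu)\ne0$ that is nonpositive on $\mathcal K$ and nonnegative on $(-1,0)$. Thus $p_0\le0$, and $\eta=\mu\circ\dd\rho$ satisfies (i) and (ii). Condition (iii) holds for the chosen momentum. For any other momentum for $(p_0,\eta)$, apply~\eqref{eq:exp} with $m=1$. It shows that $\cH_A(r,w)-\cH_A^*(r)$ has the same value for both momenta at their common Lebesgue times. So (iii) holds for every momentum.

\emph{Constancy.} We use the classical change of time, once in each variable. Add $\theta=(\theta^1,\dots,\theta^k)$ to $z_\emptyset$ and an unconstrained real unknown $\gamma_A$ to $z_{\{A\}}$. Consider the system
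\[
\partial_Bz_S=e^{\gamma_B}f_{S,B}(z),\qquad\partial_B\theta^A=\delta^A_Be^{\gamma_B},\qquad\partial_B\gamma_A=0\quad(B\ne A),
\]
with $\theta(\mathbf 0)=\mathbf 0$, $\theta(\one)=\one$ and cost $e^{\gamma_1+\dots+\gamma_k}F$. Both sides of D1 are multiplied by $e^{\gamma_B+\gamma_C}$, and the equations in D2 are reparametrized. So the new system satisfies D1--D3. For an admissible solution, $\theta^A$ is an increasing bi-Lipschitz function of $t^A$ alone, and $z\circ\theta^{-1}$ is admissible for the original problem with the same cost. Hence $(z,\theta,\gamma)=(z^*,\bt,0)$ is optimal.

Apply the first part to this problem, with the constraint map $(\rho,\theta-\one)$. We get a nonzero multiplier $(p_0,\mu,-h)$ with $p_0\le0$, and we put $\eta=\mu\circ\dd\rho$. We claim that these $p_0,\eta,h$ satisfy (i)--(iv).

Let $p$ be any momentum of the original problem for $(p_0,\eta)$. To complete it to a momentum of the new problem, we must solve~\eqref{eq:adj} for the subsystem $(\theta,\gamma)$, with final covector $-h$ and source $\sum_AH_A(z^*,p)\,\dd\gamma_A$. Proposition~\ref{prop:mom} allows this. Let $\nu_A$ be the component attached to the equation $\partial_A\theta^A=e^{\gamma_A}$. Testing with a variation $\varphi(t^A)$ of $\theta^A$, where $\varphi(0)=0$, gives $\int_\I\nu_A\varphi'=-h_A\varphi(1)$. Hence $\int_{\Sigma_A(r)}\nu_A=-h_A$ for almost every $r$. The maximum condition of the new problem now reads
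\[
e^{\gamma}\big(\cH_A(r,w)-h_A\big)\le\cH^*_A(r)-h_A\qquad\text{for all }\gamma\in\R,\ w\in\cS_A(r).
\]
Taking $\gamma=0$ gives (iii). Taking for $w$ the restriction of $z^*$ gives (iv). Finally, if $(p_0,\mu)=0$, then $p=0$ is a momentum and (iv) gives $h=0$. This is impossible, so (i) holds.
\end{proof}

For $k=1$ this is the classical Maximum Principle.

\section{Application to $k$-vector fields}\label{sec:kvf}

Let $U=U_1\times\dots\times U_k$ with $U_A\subseteq\R^{l_A}$, and let $X_A=X_A(q,u_A)$ be smooth on $Q\times\R^{l_A}$. An integral section is a solution of~\eqref{eq:kvf} with $\sigma$ Lipschitz and $u$ bounded and measurable. In the $k$-OCP we prescribe $\sigma(\mathbf 0)=q_0$ and $\sigma(\one)=q_f$.

When the vector fields commute, the momenta can be taken to solve the $k$ separate Hamilton equations of~\cite{BM}. In the next statement $H_A=p_0F+\langle\beta^A,X_A\rangle$.

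\begin{cor}\label{cor:comm}
Suppose that $[X_A(\cdot,v),X_B(\cdot,v')]=0$ for $A\ne B$, $v\in U_A$ and $v'\in U_B$. Let $(\sigma^*,u^*)$ solve the $k$-OCP for a smooth cost $F$, with each $u_A^*$ depending only on $t^A$. Then there are a constant $p_0\le0$ and a bounded map $(\beta^1,\dots,\beta^k)\colon\I\to(T^1_k)^*Q$ along $\sigma^*$ such that, for every $A$:
\begin{enumerate}
\item $\partial_A\beta^A_i=-\partial H_A/\partial q^i$ along each $t^A$-line, with no sum over $A$;
\item for almost every $r$, the value $u^*_A(r)$ maximizes $\int_{\Sigma_A(r)}H_A$ over $U_A$, the other controls being kept equal to $u^*_B$;
\item this maximum is constant almost everywhere;
\item $(p_0,\beta^A(\bt))\ne0$ for all $\bt$;
\item $\beta^1(\one)=\dots=\beta^k(\one)$.
\end{enumerate}
If moreover $u^*$ is constant and ${\rm L}_{X_B}F=0$ on $Q\times U$ for all $B$, then (ii) and (iii) hold pointwise, without the integral.
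\end{cor}

\begin{proof}
Take $z_{\{A\}}=u_A$, $f_{\emptyset,A}=X_A$, $f_{\{A\},B}=0$ and $Z_{\{A\}}=U_{\{A\}}=U_A$. Assumptions D1--D3 hold, and the admissible slices are given by the constants $v\in U_A$. Theorem~\ref{thm:main} provides $p_0$, $\eta$ and $p$.

The complete lifts of the $X_A$ to $TQ$ also commute. For the lifted system, \eqref{eq:St} consists of linear ordinary equations in the fibre along polygonal paths. Its solution is bounded, so it also solves a truncated system. By Proposition~\ref{prop:exist}(i) and (iii), we obtain a Lipschitz family of isomorphisms $\Psi(\bt)\colon T_{q_0}Q\to T_{\sigma^*(\bt)}Q$ with $\partial_B\Psi=(\partial_qX_B)\Psi$ for all $B$. Define
\begin{equation}\label{eq:beta}
\beta^A(\bt)=\Big(\eta\,\Psi(\one)+p_0\int_{t^A}^1\partial_qF(\sigma^*,u^*)\,\Psi\;\dd t^A\Big)\Psi(\bt)^{-1}.
\end{equation}
Properties (i), (iv) and (v) follow directly from this formula.

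Test~\eqref{eq:adj} with $\zeta_\emptyset=\varphi(t^A)\Psi\xi$, where $\xi\in T_{q_0}Q$ and $\varphi(0)=0$, and with the other components zero. The left-hand side becomes $\int_\I\varphi'(t^A)\langle p^A_\emptyset,\Psi\xi\rangle$. Since $\varphi'$ is arbitrary, for almost every $r$ we get
\[
\int_{\Sigma_A(r)}p^A_\emptyset\Psi=\eta\,\Psi(\one)+p_0\int_{\{t^A>r\}}\partial_qF\,\Psi=\int_{\Sigma_A(r)}\beta^A\Psi .
\]
For $v\in U_A$ and $B\ne A$, commutation says that $X_A(\sigma^*,v)$ solves the same linear equation in $t^B$ as $\Psi$. Hence $\Psi^{-1}X_A(\sigma^*,v)$ is constant on $\Sigma_A(r)$. So replacing $p^A_\emptyset$ by $\beta^A$ does not change $\cH_A(r,v)$, and (ii) and (iii) follow from the theorem.

Under the last hypotheses, $F(\cdot,u^*)$ is a first integral of every $X_B(\cdot,u^*_B)$. Therefore $\partial_qF\,\Psi$ is constant, and $\beta^A\Psi$ depends only on $t^A$. If $u^*_A$ is replaced by $v$, the function $F$ is still a first integral of $X_B(\cdot,u^*_B)$ for $B\neq A$. Both terms of $H_A$ are thus constant on $\Sigma_A(r)$.
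\end{proof}

\begin{remark}
The corollary also applies, one direction at a time, when the control does not split. Let $u^*$ be a constant optimal control of any system~\eqref{eq:kvf}, and suppose that the $X_B(\cdot,u^*)$ commute. Take for $U_A$ the set of $v\in U$ such that
\[
X_B(\cdot,v)=X_B(\cdot,u^*),\qquad[X_A(\cdot,v),X_B(\cdot,u^*)]=0\qquad\text{for all }B\ne A,
\]
and reduce the other factors to points. These conditions guarantee that the $A$th elementary perturbation of~\cite{BM} has an integral section. Under Assumption~1 of~\cite{BM} we obtain the conclusions of its main theorem, with the maximum taken over this set and with $(p_0,\beta^A)\ne0$.
\end{remark}

We now drop commutation. Let $X_A=X_{A,0}+\sum_{a\geq1}u^a_AX_{A,a}$ be control-affine, and let $\mathcal D_A$ be the span of the control vector fields $X_{A,a}$, $a\ge1$. Along an integral section with $u$ of class $C^1$, the equality of mixed derivatives gives
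\[
[X_A,X_B]=\sum_a(\partial_Bu^a_A)X_{A,a}-\sum_b(\partial_Au^b_B)X_{B,b},
\]
where the bracket is taken with frozen controls. So if such a local section passes through every state and every control value, then
\begin{equation}\label{eq:br}
[X_A(\cdot,u_A),X_B(\cdot,u_B)]\in\mathcal D_A+\mathcal D_B\qquad\text{for all }A\ne B,\ u_A\in\R^{l_A},\ u_B\in\R^{l_B}.
\end{equation}
We say that the control directions are \emph{independent} if, for every set of at most three indices $A$, the corresponding control vector fields are pointwise linearly independent. In that case~\eqref{eq:br} defines smooth maps $Y_{AB}(q,u_A,u_B)$, affine in $u_A$, by
\begin{equation}\label{eq:Y}
[X_A,X_B]=\sum_aY^a_{AB}X_{A,a}-\sum_bY^b_{BA}X_{B,b}.
\end{equation}

\begin{cor}\label{cor:aff}
Let $\mathbf X$ be control-affine with independent control directions, and assume~\eqref{eq:br}. Suppose that each $U_A$ is closed and invariant, in the sense of D2, under the equations $\dot u_A=Y_{AB}$. Then the integral sections of $\mathbf X$ are exactly the solutions of the Darboux system
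\begin{equation}\label{eq:prol}
\partial_Aq=X_A(q,u_A),\qquad\partial_Bu_A=Y_{AB}(q,u_A,u_B)\quad(B\ne A)
\end{equation}
with $q(\mathbf 0)\in Q$ and control data in the sets $U_A$. Every solution of the $k$-OCP, for any smooth cost, satisfies the conclusions of Theorem~\ref{thm:main}. For every $r$ and every $v\in U_A$, exactly one slice in $\cS_A(r)$ has datum $v$.
\end{cor}

\begin{proof}
Take $Z_{\{A\}}=U_A$. Then D2 is assumed and D3 is void. Identity~\eqref{eq:Y} says that $D_BX_A=D_AX_B$, which is D1 for $S=\emptyset$. For distinct $A,B,C$, the vector field $[D_C,D_B]$ therefore has zero $q$-component. Hence
\[
[D_C,D_B]X_A=\sum_a(D_CY_{AB}-D_BY_{AC})^aX_{A,a}.
\]
The cyclic sum of the left-hand sides equals the cyclic sum of $D_C(D_BX_A-D_AX_B)$, which is zero. Independence gives $D_CY_{AB}=D_BY_{AC}$. This is D1 for $S=\{A\}$.

Let $(\sigma,u)$ be an integral section and $A\ne B$. Choose a $1$-form $\alpha$ that equals $1$ on $X_{A,a}$ and vanishes on the other control vector fields of indices $A$ and $B$. By mollification, $\dd\sigma^*\alpha=\sigma^*\dd\alpha$ in the sense of distributions; here the star denotes pull-back. That is,
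\[
\partial_A[\alpha(X_B)]-\partial_B[\alpha(X_A)]=X_A\big(\alpha(X_{B,0})\big)-X_B\big(\alpha(X_{A,0})\big)-Y^a_{AB}.
\]
Since $\alpha(X_B)=\alpha(X_{B,0})$ and $\alpha(X_A)=\alpha(X_{A,0})+u^a_A$, this reduces to $\partial_Bu^a_A=Y^a_{AB}$. Thus $(\sigma,u)\in W$ solves~\eqref{eq:prol}, and its data lie in the closed sets $U_A$. The converse follows from Proposition~\ref{prop:exist}(iii). So Theorem~\ref{thm:main} applies.

For the last claim, replace all the right-hand sides in the direction $A$ by zero. This preserves D1 and D2. The unknowns other than $u_A$ now form a closed subsystem, which is solved by the traces of the optimal section on $\Sigma_A(r)$. Solve the truncated equations~\eqref{eq:St} with the data of these traces and with datum $v$ for $u_A$. Since $Y_{AB}$ is affine in $u_A$, Proposition~\ref{prop:exist}(ii) gives a bound that is the same for all large truncations. Parts (iii) and (i) of that proposition give existence and uniqueness.
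\end{proof}

Condition~\eqref{eq:br} is automatic if $k=2$ and $\mathcal D_1\oplus\mathcal D_2=TQ$. For instance, let $(e_1,e_2,e_3)$ be the standard left-invariant frame of $SO(3)$, and let $X_1=u_1^1e_1+u_1^2e_2$ and $X_2=u_2e_3$. Then $Y_{12}=u_2\,(u_1^2,-u_1^1)$ and $Y_{21}=0$. So $U_1$ may be any closed rotation-invariant set, and $U_2$ any closed set.

\section{Why compatibility and integration are needed}\label{sec:limits}

We first comment on non-triviality. The $A$th momentum in~\cite{BM} is a covector on $\R^k\times Q$, and it is only required to be nonzero there. For $k\ge2$ and $B\ne A$, the choice $\dd q^{0_B}$ makes $H_A$ vanish identically. It therefore meets all the conclusions of that theorem along any section. To obtain information one must ask that $(p_0,\beta^A)\ne0$, where $p_0$ is the component along $\dd q^{0_A}$ and $\beta^A$ is the part in $T^*Q$. This is condition (iv) of Corollary~\ref{cor:comm}. With this requirement, Assumptions 1 and 2 of~\cite{BM} are not enough.

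\begin{prop}\label{prop:ce1}
There is a $2$-OCP that satisfies Assumptions 1 and 2 of~\cite{BM} and has exactly one admissible section, such that no $(p_0,\beta^1)\ne0$ with $p_0\le0$ makes $H_1$ maximal over $U$ at the optimal control.
\end{prop}

\begin{proof}
Let $Q=\mathbb C$, $X_1=u$, $X_2=iu$, $F=-u\bar u$ and
\[
U=\{1,\,-1,\,2+3i,\,2-3i\},\qquad q_0=0,\qquad q_f=1+i.
\]
The cost does not depend on the state, so Assumption~1 holds. Every integral section solves the Cauchy--Riemann equations and is holomorphic. Its derivative $u$ takes finitely many values, so it is constant. The only admissible control is therefore $u^*=1$, and it solves the extended problem of~\cite{BM} as well.

For $p_0\le0$ the function $H_1(u)=-p_0u\bar u+\langle\beta^1,u\rangle$ is convex. The point $1$ is interior to the triangle formed by the other three values. If $H_1$ is maximal at $1$, then it is constant on that triangle. Hence $p_0=0$ and $\beta^1=0$.
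\end{proof}

For a general cost, the integral in the maximum condition cannot be removed, even for commuting vector fields.

\begin{prop}\label{prop:ce2}
There is a problem as in Corollary~\ref{cor:comm}, with a control-quadratic cost and a constant optimal control, such that on an open subset of $\I$ no $(p_0,\beta^1)\ne0$ with $p_0\le0$ makes $H_1$ pointwise maximal at the optimal control.
\end{prop}

\begin{proof}
Let $Q=\R$, $X_1=u\,\partial/\partial q$ with $u\in[-1,1]$, $X_2=\partial/\partial q$, $q_0=0$, $q_f=1$ and
\[
F=u^2(1+2\cos2\pi q).
\]
The integral sections are $\sigma=t^2+g(t^1)$ with $u=g'$. Integrating in $t^2$ shows that the cost is $\int_0^1(g')^2\,\dd t^1$. So $u^*=0$ is the only optimal control. For $\frac13<t^2<\frac23$ we have $1+2\cos2\pi t^2<0$, and
\[
H_1(v)=p_0(1+2\cos2\pi t^2)\,v^2+\beta^1v
\]
is convex. It is maximal at $v=0$ only if $p_0=\beta^1=0$.
\end{proof}

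In this example any two different velocities differ by a matrix of rank one. So with $p_0<0$ even a pointwise condition restricted to rank-one directions, as in~\cite{Zel}, does not carry over to these systems.

\section{Example: Chebyshev nets of least shear energy}\label{sec:example}

Let $Q$ be a Riemannian surface with an orthonormal frame $(e_1,e_2)$, and let $\varpi$ be the connection form, $\nabla e_1=\varpi\otimes e_2$. Write $e(q,v)=\cos v\,e_1+\sin v\,e_2$. Consider a $C^2$ solution of~\eqref{eq:net} whose threads are nowhere parallel. The vector $\nabla_2\partial_1q=\nabla_1\partial_2q$ is orthogonal to both threads, so it vanishes. The net therefore solves
\begin{equation}\label{eq:netD}
\partial_Aq=e(q,u_A),\qquad\partial_Bu_A=-\varpi\big(e(q,u_B)\big)\quad(B\ne A).
\end{equation}
We take the solutions of~\eqref{eq:netD} in $W$ as the class of nets. This allows creases along the threads.

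Assumption D1 holds because $\nabla$ is torsion-free. Assumptions D2 and D3 hold with $U_{\{A\}}=Z_{\{A\}}=\R$. Fix two opposite corners of the cloth and let $F=V(u_2-u_1)$, where $V$ is smooth and $2\pi$-periodic. Then
\[
H_1=p_0V(u_2-u_1)+\big\langle p^1_\emptyset-p^1_{\{2\}}\varpi,\ e(q,u_1)\big\rangle .
\]
The transport equation for $u_1$ does not contain $u_1$. So the admissible slices at $t^1=r$ are the rotations $u^*_1(r,\cdot)+c$ by a constant angle $c$. Put $g_r(c)=\int_{\Sigma_1(r)}V(u^*_2-u^*_1-c)$. Then
\[
\cH_1(r,c)=p_0g_r(c)+a(r)\cos c+b(r)\sin c
\]
for some $a(r)$ and $b(r)$. By Theorem~\ref{thm:main} this function attains its maximum $h_1$ at $c=0$. Hence $a(r)=h_1-p_0g_r(0)$ and $b(r)=-p_0g_r'(0)$. An optimal net thus satisfies
\[
p_0\big(g_r(c)-g_r(0)\cos c-g_r'(0)\sin c\big)\le h_1(1-\cos c)
\]
for almost every $r$ and all $c$. A similar condition holds for the other family of threads.

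In the Euclidean plane with a constant frame we have $\varpi=0$, and~\eqref{eq:beta} gives $\beta^1=\beta^2=\eta$. For almost every $r$, the angle $u^*_1(r)$ then maximizes one fixed function,
\[
v\longmapsto p_0\int_0^1V(u^*_2(s)-v)\,\dd s+\eta_1\cos v+\eta_2\sin v .
\]
Suppose that $V$ is a trigonometric polynomial of degree $n\ge1$. Then either this function is constant, or the first family of threads uses at most $n$ directions. For $V(x)=\cos^2x$ this means at most two directions.

\section{Future work}

Two cases of~\eqref{eq:kvf} remain outside Corollary~\ref{cor:aff}. If the control sets are not invariant, the condition $u_A\in U_A$ acts as a state constraint for~\eqref{eq:prol}, and one expects additional multipliers. If the distributions $\mathcal D_A$ overlap, a Lipschitz integral section need not satisfy transport equations.

Formula~\eqref{eq:beta} also bears on the question of abnormal extremals raised in~\cite{BM}. For $p_0=0$ it shows that the $k$ momenta coincide, so a single covector field is abnormal in all directions at once. It would be useful to find the analogous description for non-commuting systems. Finally, the Schr\"odinger equation that motivates~\cite{BM} is not covered by the present results.

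\end{document}
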